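\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Feas}{\mathcal{F}}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[An Ill-Behaved Linear Multilevel Problem]{On a Computationally
Ill-Behaved Multilevel Problem with Only Linear and Continuous Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beck, Bienstock, Schmidt, and Thürauf gave a nonconvex bilevel problem for
which a doubly exponentially small tolerance leads to a wrong solution. They
also proved that linear bilevel problems satisfy an error bound with a constant
of polynomial size. We determine how far this bound extends if one adds levels
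instead of nonlinearities. Our problems are linear, continuous, and bounded,
have no coupling constraints, and each level is feasible for all admissible
earlier decisions. Every follower minimizes or maximizes one common function.
First, we construct such a problem with $n+2$ levels and $4n+1$ variables in the
unit cube for which relaxing one constraint by more than $2^{-2^{n-1}}$ changes
the solution and the optimal value by~$1$. Second, for a fixed number
$k\ge3$ of levels, $N$ variables, and integer data of absolute value at
most~$4$, the worst-case bit size of the error-bound constant has order
$N^{k-1}$ up to a logarithmic factor. Third, if $k$ is part of the input, the
optimistic decision problem is complete for alternating exponential time with
polynomially many alternations. The hardness persists for checking a given
point that is feasible up to a doubly exponentially small error.
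\end{abstract}

\keywords{Multilevel optimization, Approximate feasibility, Error bounds,
Computational complexity}

\maketitle

\section{Introduction}

Hierarchical optimization problems are usually solved up to a tolerance, and
\citet{BBST} showed that this can go badly wrong. Building on a constraint set
of \citet{BDH}, they constructed a bilevel problem with $O(n)$ variables and a
nonconvex quadratic lower level in which a violation of $2^{-2^{n-1}}$ leads to
a large error. They also proved a positive result for bounded linear bilevel
problems without coupling constraints. There, a nearly feasible point with
error~$\eps$ lies within distance $\kappa\eps$ of a feasible point, where
$\kappa$ has polynomial bit size. From this, they attribute the bad behavior to
the nonlinearities, and they suggest ex-post checks to guard against it.

It is natural to ask whether linearity still protects us if the hierarchy has
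more than two levels. The known complexity results leave room for this. Linear
bilevel optimization is in NP \citep{Buchheim}. With $k$~levels, the problem is
$\Sigma^p_{k-1}$-hard \citep{Jeroslow,Blair}, and \citet{SCa} recently proved
membership in $\Sigma^p_{k-1}$ for fixed~$k$; see also \citet{SCb} for the role
of coupling constraints. The hardness proofs encode quantified Boolean
formulas, so they yield at most PSPACE-hardness if $k$ is allowed to grow. We
are not aware of a stronger lower bound or of a sharp estimate of the required
precision.

In this paper, we show that the answer is negative.
\begin{quote}
\emph{Additional levels can take the place of nonlinear constraints. Each level
can square the tolerance that is needed to find the right solution, even if all
objective functions and constraints are linear.}
\end{quote}
All our results concern problems with continuous and bounded variables and
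without coupling constraints, in which every level is feasible for all
admissible earlier decisions and all followers optimize the same function up to
its sign. For two levels, the last condition is void. We prove the following.
\begin{enumerate}
\item[(i)] The threshold $2^{-2^{n-1}}$ of \citet{BBST} is attained by a linear
problem with $n+2$ levels, at most four variables per level, constraint
coefficients in $\{0,\pm1\}$, and a unique exact solution.
\item[(ii)] For fixed $k\ge3$, $N$ variables, and integer data of absolute
value at most~$4$, a linear error bound holds with
$\log\kappa=O(N^{k-1}\log N)$ for points that satisfy the linear constraints.
Some instances require $\log\kappa=\Omega(N^{k-1})$.
\item[(iii)] If $k$ is part of the input, the optimistic decision problem is
complete for alternating exponential time with polynomially many alternations.
In particular, it is NEXP-hard, and so is the ex-post check of a given nearly
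feasible point. Hence, no polynomial-time check exists. This conclusion does
not rest on any unproven conjecture.
\end{enumerate}

Several ideas come from the first-order theory of real addition. Composing a
relation with itself by guessing a midpoint and testing one half is the device
used by \citet{FR74}, and \citet{BD} apply it to the tent map. The complexity
of that theory was determined by \citet{Berman}. Our upper bound follows the
elimination arguments of \citet{FeR}, \citet{Sontag}, and \citet{Weispfenning},
with one saving in the last two levels. Enforcing a discrete choice through a
later player goes back at least to \citet{Jeroslow}. The logical lower bounds
do not apply directly, because they use negation, whereas all our value
functions are continuous. We replace negation by exact penalties with a constant
weight, and we show that one level per composition suffices.

Section~\ref{sec:problem} introduces the problem class and the example. We
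solve the example exactly in Section~\ref{sec:exact} and with a tolerance in
Section~\ref{sec:eps}. The sharp error bound is derived in
Section~\ref{sec:general}, and ex-post checks are studied in
Section~\ref{sec:checks}. We conclude in Section~\ref{sec:conclusion}.

\section{Problem Statement}\label{sec:problem}

We consider $k$ levels that decide one after the other. Level~$\ell$ controls
$z_\ell\in\R^{n_\ell}$ with $n_\ell\ge1$. We write $z=(z_1,\dots,z_k)\in\R^N$
and $z_{<\ell}=(z_1,\dots,z_{\ell-1})$. The decision of level~$\ell$ has to lie
in
\[
  Y_\ell(z_{<\ell})=\{z_\ell\in[0,1]^{n_\ell}:
  A_\ell z_{<\ell}+B_\ell z_\ell\ge\beta_\ell\}.
\]
These constraints do not involve later variables, i.e., there are no coupling
constraints. We assume that $Y_\ell(z_{<\ell})\ne\emptyset$ whenever
$z_{<\ell}$ satisfies the constraints of the earlier levels. The polytope of
all points that satisfy all constraints is denoted by~$P$.

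Level~$1$ is the leader and minimizes $c^\top z$. Each level $\ell\ge2$ is a
follower, who either minimizes or maximizes the common function $d^\top z$ and
anticipates optimal replies of the later levels. All data are integers of
absolute value at most $\Delta\ge2$. We call this a \emph{multilevel problem
with zero-sum followers}. Its value functions are $\varphi_{k+1}(z)=d^\top z$
and
\[
  \varphi_\ell(z_{<\ell})=
  \operatorname*{opt}_{z_\ell\in Y_\ell(z_{<\ell})}
  \varphi_{\ell+1}(z_{<\ell},z_\ell),\qquad \ell=k,\dots,2,
\]
where opt is the minimum or maximum, as prescribed for level~$\ell$. Each map
$Y_\ell$ is Lipschitz continuous on its domain \citep{Hoffman}. By induction,
all optima are attained and all value functions are continuous.

\begin{definition}
The \emph{residual} of a point $z\in P$ is
\[
  r(z)=\max_{2\le\ell\le k}\,|d^\top z-\varphi_\ell(z_{<\ell})|.
\]
The point is called \emph{$\eps$-feasible} if $r(z)\le\eps$.
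\end{definition}

All optimal replies of later followers give the same value of $d^\top z$. Thus,
$\Feas=\{z\in P:r(z)=0\}$ is the feasible set of the multilevel problem in the
usual sense. It is non-empty and compact. Unless stated otherwise, we consider
the optimistic problem $\min\{c^\top z:z\in\Feas\}$. Distances are measured in
the $\infty$-norm unless another norm is named.

We now state the example. It has a leader and $n+1$ followers with $n\ge2$, and
all variables lie in $[0,1]$. The leader chooses~$x$ and minimizes
\[
  F=x-2a_1.
\]
Follower $j\in\{1,\dots,n\}$ chooses $a_j$, $b_j$, and $m_j$ subject to
\begin{subequations}\label{eq:example}
\begin{align}
  &a_1\le x, &&\text{if } j=1,\\
  &b_1\le0, &&\text{if } j=1,\label{eq:critical}\\
  &b_{j-1}\le b_j\le m_{j-1}\le a_j\le a_{j-1}, &&\text{if } j\ge2,
    \label{eq:rectangle}\\
  &b_j\le m_j\le a_j.\\
\intertext{In addition, follower $j+1$ chooses $s_j$ subject to}
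  &s_j\le u_j,\quad s_j\le v_j,\label{eq:penalty}
\end{align}
\end{subequations}
where we abbreviate $u_1=x-a_1$, $v_1=a_1$, and, for $j\ge2$,
\[
  u_j=(a_{j-1}-a_j)+(m_{j-1}-b_j),\qquad
  v_j=(a_j-m_{j-1})+(b_j-b_{j-1}).
\]
Followers with an odd index minimize, and those with an even index maximize,
\[
  f=a_n-2b_n+3\sum_{j=1}^n(-1)^{j+1}s_j.
\]
We refer to the entire hierarchy as Problem~\eqref{eq:example}. It can be read
as a game of cutting and choosing. Follower~$j$ cuts the interval $[b_j,a_j]$
at~$m_j$. The next follower selects a subinterval and pays a penalty unless it
is one of the two pieces.

The problem has $n+2$ levels and $4n+1$ variables, and all constraint
coefficients are $0$ or~$\pm1$. The constraints of earlier levels imply
$u_j,v_j\ge0$ and $u_j+v_j\le1$. Hence, follower~$1$ can always choose zero, and
follower $j+1$ can always choose $s_j=0$ and, if $j<n$, also
$a_{j+1}=b_{j+1}=m_{j+1}=m_j$. The example thus belongs to the class above.

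\section{Exact Feasibility}\label{sec:exact}

For $D\ge2$, we define the linear function
\[
  g_D(a,b)=\frac{a-Db}{D-1}.
\]
It is $2$-Lipschitz in the $1$-norm and $3$-Lipschitz in the $\infty$-norm. The
next lemma shows that cutting into $p$ pieces turns $g_D$ into $g_{D^p}$,
regardless of whether the cut is made by a minimizer or by a maximizer.

\begin{lemma}\label{lem:cut}
Let $p\ge2$, $m_0=a\in[0,1]$, and $m_p=b\in[0,1]$. There is a unique vector
$m=(m_1,\dots,m_{p-1})$ for which all values $g_D(m_{i-1},m_i)$, $1\le i\le p$,
coincide. Its entries lie between $a$ and~$b$, and the common value is
$g_{D^p}(a,b)$. Moreover,
\[
  \min_m\max_i g_D(m_{i-1},m_i)=\max_m\min_i g_D(m_{i-1},m_i)=g_{D^p}(a,b)
\]
holds if $m$ ranges over any set that contains this vector.
\end{lemma}

\begin{proof}
Let $\gamma=g_{D^p}(a,b)$. For every~$m$, telescoping gives
\[
  \gamma=\sum_{i=1}^p\frac{D^{i-1}(D-1)}{D^p-1}\,g_D(m_{i-1},m_i).
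\]
The weights are positive and sum to one. Hence, $\gamma$ lies between the
smallest and the largest of the $p$ values. If they all coincide, they
equal~$\gamma$, which forces $m_i=(a+\gamma)D^{-i}-\gamma$. Conversely, this
sequence is monotone, starts at~$a$, ends at~$b$, and makes all values equal
to~$\gamma$.
\end{proof}

We now solve Problem~\eqref{eq:example} backward. Apart from its bounds, $s_j$
occurs only in~\eqref{eq:penalty} and in~$f$, and follower $j+1$ wants it to be
large. Thus, $s_j=\min\{u_j,v_j\}$ holds in every optimal reply.

For $0\le b\le a\le1$, let $W_j(a,b)$ be the value of
$a_n-2b_n+3\sum_{i>j}(-1)^{i+1}s_i$ if $(a_j,b_j)=(a,b)$ is fixed and if $m_j$
and all later decisions are optimal. We claim that
\begin{equation}\label{eq:W}
  W_j=g_{D_j}\quad\text{with}\quad D_j=2^{2^{n-j}}.
\end{equation}
This is clear for $j=n$. Suppose that it holds for $j+1$.
By~\eqref{eq:rectangle}, follower $j+1$ selects $(a_{j+1},b_{j+1})$ from the
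rectangle $[m_j,a]\times[b,m_j]$. On this rectangle, $u_{j+1}$ and $v_{j+1}$
are the $1$-norm distances to the corners $(a,m_j)$ and $(m_j,b)$. The follower
pays three times the smaller distance, whereas $W_{j+1}$ is $2$-Lipschitz.
Hence, one of these two corners is selected. Followers $j$ and $j+1$ optimize
in opposite directions, so Lemma~\ref{lem:cut} with $p=2$ and $D_{j+1}^2=D_j$
yields~\eqref{eq:W}.

In the rest of this section and in the next one, let $D=D_1=2^{2^{n-1}}$.

\begin{result}\label{res:reduced}
The first follower effectively minimizes
\begin{equation}\label{eq:reduced}
  \frac{a_1-Db_1}{D-1}+3\min\{a_1,x-a_1\}
\end{equation}
subject to $0\le b_1\le a_1\le x$ and~\eqref{eq:critical}.
\end{result}

Constraint~\eqref{eq:critical} gives $b_1=0$, so $a_1=0$ is the only minimizer.
The constraints then force all other variables of the followers to be zero.
The leader is left with minimizing~$x$.

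\begin{result}\label{res:exact}
For every leader's decision, the followers' optimal reply is unique and equal
to zero. The unique solution of Problem~\eqref{eq:example} is the origin, and
the optimal value is $F^*=0$.
\end{result}

\section{$\eps$-Feasibility}\label{sec:eps}

Consider $x=a_1=1$ and $b_1=0$, and let $m_1$ and all later decisions be
optimal. The resulting point satisfies every constraint exactly, and all
followers except the first one act optimally. By~\eqref{eq:reduced}, the first
follower obtains $1/(D-1)$ instead of~$0$.

\begin{result}\label{res:near}
If $\eps\ge1/(2^{2^{n-1}}-1)$, there is an $\eps$-feasible point with $F=-1$
whose distance to every feasible point is~$1$.
\end{result}

In the example of \citet{BBST}, the error comes from one violated constraint
and not from a suboptimal reply. The same can happen here. We replace
\eqref{eq:critical} by $b_1\le\eps$ with $1/D<\eps<1$ and solve all levels
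exactly. The derivation of~\eqref{eq:reduced} is not affected. For $x=1$, the
first follower chooses $b_1=\min\{a_1,\eps\}$ and minimizes
\[
  g_D(a_1,\min\{a_1,\eps\})+3\min\{a_1,1-a_1\}.
\]
The first summand has the slopes $-1$ and $1/(D-1)$. Therefore, only $a_1=0$
and $a_1=1$ can be optimal. Their values are $0$ and $(1-D\eps)/(D-1)<0$, so
every optimal reply has $a_1=1$. Moreover, $a_1\le x\le1$ implies $F\ge-1$,
with equality only for $x=a_1=1$.

\begin{result}\label{res:relaxed}
Suppose that Constraint~\eqref{eq:critical} alone is relaxed by~$\eps$ with
$2^{-2^{n-1}}<\eps<1$. Then, the unique optimal leader's decision is $x=1$ and
the optimal value is~$-1$, both in the optimistic and in the pessimistic
setting.
\end{result}

The leader's decision thus moves across its entire range. For a tolerance of
$10^{-8}$, it suffices to take $n=6$, i.e., $8$ levels and $25$ variables.

\section{Analysis of the General Linear Case}\label{sec:general}

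For a multilevel problem with zero-sum followers, let $\kappa\ge1$ be the
smallest constant such that
\begin{equation}\label{eq:errorbound}
  \dist(z,\Feas)\le\kappa\,r(z)\quad\text{for all } z\in P.
\end{equation}
For $k=2$, the linear result of \citet[Section~5]{BBST} shows that $\log\kappa$
is polynomially bounded. Result~\ref{res:near} shows that $\log\kappa$ can be
exponential in~$N$ if $k$ grows. We now determine what happens in between. All
logarithms are binary.

\subsection{An Error Bound}

We say that an affine function has \emph{height}~$H$ if it can be written as
$(\alpha^\top z+\alpha_0)/\gamma$ with integers of absolute value at most~$H$.
A continuous function on a polytope has height~$H$ if, at every point, it
agrees with an affine function of height~$H$.

There are finitely many affine functions of height~$H$. The hyperplanes on
which two of them agree subdivide the polytope into closed \emph{cells}. A
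continuous function of height~$H$ is affine on each cell. Indeed, on the
relative interior of a cell, any two of the affine functions agree everywhere
or nowhere. Since this set is connected, a continuous function cannot switch
between them, and continuity extends the claim to the whole cell.

\begin{lemma}\label{lem:vertex}
Let $\varphi(y,w)$ with $w\in\R^q$, $1\le q\le N$, have height $H\ge N\Delta$
on a polytope with integer data of absolute value at most~$\Delta$. Fix~$y$,
and let $w$ be a vertex of the slice of a cell at~$y$. Then,
$\varphi(y,w)=\psi(y)$ holds for an affine function $\psi$ of height~$H^{6q}$.
\end{lemma}

\begin{proof}
The vertex is the unique solution of $q$ linear equations. Each of them is an
active constraint or equates two affine functions of height~$H$. After clearing
denominators, all coefficients are integers of absolute value at most~$2H^2$.
By Cramer's rule, $w$ is given by affine functions of~$y$ with a common
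denominator and of height $q!\,(2H^2)^q\le H^{4q}$. Substituting them into an
affine function of height~$H$ gives height $(q+1)H^{4q+1}\le H^{6q}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every multilevel problem with zero-sum followers and $k\ge3$ levels
satisfies~\eqref{eq:errorbound} with
\[
  \log\kappa\le24N^2\log(N\Delta)\prod_{\ell=2}^{k-2}(6n_\ell).
\]
In particular, $\log\kappa=O(N^{k-1}\log(N\Delta))$ holds for fixed~$k$, and
$\log\kappa\le2^{O(N)}\log\Delta$ holds uniformly in~$k$.
\end{theorem}

\begin{proof}
We first treat the last two levels together. Level~$k$ attains its optimum at a
vertex of $Y_k(z_{<k})$. By Cramer's rule, $\varphi_k$ has height
$(N\Delta)^{n_k+1}$. If levels $k-1$ and~$k$ optimize in the same direction,
they solve one joint linear problem, and $\varphi_{k-1}$ has height
$(N\Delta)^{n_{k-1}+n_k+1}$. Otherwise, level $k-1$ maximizes a convex or
minimizes a concave function. Its optimum is then attained at a vertex of
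$Y_{k-1}(z_{<k-1})$, and substitution gives height
$(N\Delta)^{n_{k-1}+n_k+2}$. In both cases, $\varphi_k$ and $\varphi_{k-1}$
have height $(N\Delta)^{2N}$.

Each earlier follower attains its optimum at a vertex of a sliced cell. We
apply Lemma~\ref{lem:vertex} for $\ell=k-2,\dots,2$ and obtain that
$\varphi_2,\dots,\varphi_k$ have height~$H$, where
\[
  \log H=2N\log(N\Delta)\prod_{\ell=2}^{k-2}(6n_\ell).
\]
Thus, the residual $r$ has height $(\Delta+1)H\le H^2$. Next, we apply
Lemma~\ref{lem:vertex} to~$r$ with $w=z$ and no parameter~$y$. At every vertex
$v$ of a cell, $r(v)$ is a rational number whose denominator is at most
$H^{12N}$. Hence, $r(v)=0$ or $r(v)\ge H^{-12N}$.

Write $z\in P$ as a convex combination of the vertices of a cell that
contains~$z$. Let $\mu$ be the total weight of the vertices with a positive
residual. Since $r$ is affine on the cell, we have $\mu\le H^{12N}r(z)$. If
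$\mu<1$, dropping these vertices and rescaling the other weights yields a point
of~$\Feas$ within distance~$\mu$ of~$z$. If $\mu=1$, every point of~$\Feas$ is
within distance~$\mu$ of~$z$. Consequently, $\kappa\le H^{12N}$.
\end{proof}

\subsection{Games with Discrete Choices}

For the lower bounds, we need a general form of the penalty used in the
example. A \emph{game} is played by a minimizer and a maximizer in a fixed
sequence of moves, possibly starting from a given block of variables. Each move
fixes a new block $w$ of variables in the unit cube, and the payoff is a linear
function. There are two types of moves.
\begin{itemize}
\item In a \emph{polyhedral move}, $w$ has to satisfy linear constraints, which
may involve earlier variables and have to be solvable for all values of them in
the unit cube. Without constraints, the move is called \emph{free}.
\item In a \emph{list move}, $w$ has to be one of $p\ge1$ tuples
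$t_1,\dots,t_p$ whose entries are earlier variables, $0$, or~$1$.
\end{itemize}
Backward induction defines the value after each move as a continuous function
on the entire unit cube. We call the game \emph{tame} if its data are integers
of absolute value at most~$4$ and if the value after each list move is
$3$-Lipschitz in~$w$.

To \emph{linearize} a game, we replace each list move by the choice of $w$ in
the unit cube and of $e\in[0,1]^p$ subject to the linear constraints
\[
  \|w-t_i\|_\infty\le e_i,\qquad i=1,\dots,p.
\]
Consecutive moves of the same player form one follower. For each list move, the
next follower additionally chooses $s\in[0,1]$ with $s\le e_i$ for all~$i$; we
append a follower if there is no next one. We add $4s$ to the payoff if the
list move belongs to the minimizer and $-4s$ otherwise. For a tame game, this
yields zero-sum followers as in Section~\ref{sec:problem} with $\Delta=4$.

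\begin{lemma}\label{lem:linearize}
In the linearization of a tame game, the optimal value at each level equals the
value of the game plus the terms $\pm4s$ of the earlier list moves, where an
undecided $s$ counts as $\min_ie_i$. A continuation is optimal if and only if
each remaining $s$ equals $\min_ie_i$, each remaining list move has
$\min_ie_i=0$, and all remaining moves are optimal in the game.
\end{lemma}

\begin{proof}
A variable $s$ occurs only in its own constraints and in the payoff, and its
owner wants it to be large. Hence, $s=\min_ie_i$ is the only optimal choice. We
proceed by backward induction over the moves. Polyhedral moves are unchanged.
In a list move, the player pays $4\min_ie_i$. Replacing $w$ by a nearest list
element changes the remaining value by at most $3\min_ie_i$ and allows a
payment of zero. Thus, every optimal decision has $\min_ie_i=0$, which means
that $w$ is in the list. Finally, merging consecutive minimizations or
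maximizations changes neither the values nor the optimal decisions.
\end{proof}

\subsection{Sharpness of the Exponent}

\begin{theorem}\label{thm:lower}
For all $k\ge3$ and $p\ge2$, there is a problem with zero-sum followers,
$k$~levels, at most $2p+3$ variables per level, and $\Delta=4$ such that
\[
  \kappa\ge2^{p^{k-1}}-1.
\]
In particular, $\log\kappa=\Omega(N^{k-1})$ holds for these problems if $k$ is
fixed.
\end{theorem}

\begin{proof}
To \emph{cut} a pair $(a,b)$ means to choose $m_1,\dots,m_{p-1}$ in a free
move. The \emph{pieces} are the pairs $(m_{i-1},m_i)$ with $m_0=a$ and $m_p=b$.
The leader cuts $(1,0)$; the leader's objective is irrelevant for~$\kappa$. The
followers play the following game, in which even levels maximize and odd levels
minimize.
\begin{itemize}
\item Level~$2$ selects $(a,b,y)$ from the list that consists of $(0,0,1)$ and
of the triples $(m_{i-1},m_i,0)$ for the leader's pieces.
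\item Each level $\ell\in\{3,\dots,k-1\}$ selects one of the pieces of level
$\ell-1$.
\item After its selection, each level $\ell\in\{2,\dots,k-2\}$ cuts the
selected pair.
\item Level~$k$ cuts the last selected pair $(a,b)$ subject to the constraint
that all values $m_{i-1}-2m_i$ coincide. The payoff is $a-2m_1$.
\end{itemize}
By Lemma~\ref{lem:cut}, the last move is always possible and gives the payoff
$g_{2^p}(a,b)$. The same lemma and backward induction show that the value after
the selection at level~$\ell$ is $g_{E_\ell}(a,b)$ with
$E_\ell=2^{p^{k-\ell}}$. Hence, the game is tame. Its linearization has at most
$2p+3$ variables per level, and Lemmas~\ref{lem:linearize} and~\ref{lem:cut}
give
\[
  \varphi_2(m)=\max\Bigl\{0,\max_i g_{E_2}(m_{i-1},m_i)\Bigr\}
  \ge g_{E_1}(1,0)=\frac{1}{E_1-1}>0.
\]
The triple $(0,0,1)$ has the value~$0$ and is therefore never optimal. Thus,
every feasible point has $y=0$.

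Now let the leader choose the cut from Lemma~\ref{lem:cut}, for which
$\varphi_2(m)=1/(E_1-1)$. Let level~$2$ select $(0,0,1)$ with $\min_ie_i=0$, and
let all remaining moves be optimal. The resulting point has the payoff~$0$ and
the residual $1/(E_1-1)$. Since $y=1$, its distance to~$\Feas$ is~$1$.
\end{proof}

\section{Ex-Post Checks}\label{sec:checks}

The results so far leave open whether a wrong solution can be recognized
without computing with long numbers. We now rule out any efficient test.

Let $\AEXP$ be the class of problems that alternating Turing machines decide in
time $2^{\mathrm{poly}}$ with polynomially many alternations. It contains NEXP
and is closed under complements. We use two published facts.
\begin{enumerate}
\item[(F1)] The truth of first-order sentences over $(\R,+,<,0,1)$ can be
decided in $\AEXP$ \citep{Berman}.
\item[(F2)] It is $\AEXP$-hard, under polynomial-time reductions, to decide the
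truth of a sentence
\begin{equation}\label{eq:SO}
  \Phi=Q_1\chi_1\cdots Q_h\chi_h\ \forall u\in\{0,1\}^{\nu}:\ \Psi.
\end{equation}
Here, each $Q_i\in\{\exists,\forall\}$ ranges over Boolean functions of a given
arity, and $\Psi$ is a Boolean formula in the variables~$u$ and in values of
the $\chi_i$ at tuples of these variables \citep{HKLV}.
\end{enumerate}
We may assume that negations in~$\Psi$ are applied only to variables and to
function values.

\begin{definition}
An \emph{atom} is an inequality $t_1+t_2+t_3\le t_4+t_5+t_6$ whose entries are
variables, $0$, or~$1$. A \emph{positive formula} is built from atoms by means
of $\wedge$, $\vee$, quantifiers over $[0,1]$, and quantifiers over non-empty
lists of tuples whose entries are variables, $0$, or~$1$.
\end{definition}

\begin{lemma}\label{lem:positive}
Given $\Phi$ as in~\eqref{eq:SO}, one can compute an equivalent positive
sentence in polynomial time.
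\end{lemma}

\begin{proof}
We store a Boolean function in an orbit of the tent map
$T(\xi)=\min\{2\xi,2-2\xi\}$. Writing equations as pairs of atoms, we define
$R_0(\xi,\eta,i_0)$ as
\[
  (i_0=0\wedge\eta=\xi)\ \vee\
  \bigl(i_0=1\wedge(\eta=2\xi\vee\eta+2\xi=2)\bigr)
\]
and $R_{j+1}(\xi,\eta,i_0,\dots,i_{j+1})$ as
\[
  \exists\mu\in[0,1]\ \
  \forall w\in\{(\xi,\mu,i_0,\dots,i_j),\ (\mu,\eta,i_{j+1},\dots,i_{j+1})\}:\
  R_j(w).
\]
Each step uses one copy of the previous formula, so $R_j$ has polynomial size.
For $\xi,\eta\in[0,1]$ and binary $i_0,\dots,i_j$, induction shows that $R_j$
holds if and only if $\eta$ arises from~$\xi$ by
$i_0+\sum_{l=1}^j2^{l-1}i_l$ applications of~$T$. Indeed, the second tuple in
the list contributes $2^ji_{j+1}$ applications. For $u\in\{0,1\}^q$, let
\[
  \eta_u(\xi)=T^{2[u]}(\xi)\quad\text{with}\quad[u]=\sum_{l=1}^q2^{l-1}u_l.
\]
The equation $\eta=\eta_u(\xi)$ is expressed by $R_{q+1}(\xi,\eta,0,0,u)$.
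Hence, the weak inequalities between $\eta_u(\xi)$ and $1/3$ or $2/3$ are
positive formulas of polynomial size.

We translate $\Phi$ as follows. The quantifier $Q_i\chi_i$ becomes
$Q_i\xi_i\in[0,1]$. Each Boolean variable $u_l$ ranges over the list $\{0,1\}$,
and its literals become $u_l\ge1$ and $u_l\le0$. For a tuple $u$ of arguments,
the literals $\chi_i(u)$ and $\neg\chi_i(u)$ become
\begin{align*}
  \eta_u(\xi_i)\ge2/3\quad&\text{and}\quad\eta_u(\xi_i)\le1/3
    &&\text{if } Q_i=\exists,\\
  \eta_u(\xi_i)\ge1/3\quad&\text{and}\quad\eta_u(\xi_i)\le2/3
    &&\text{if } Q_i=\forall.
\end{align*}

We say that $\xi$ \emph{encodes} $\chi$ if $\eta_u(\xi)\ge3/4$ whenever
$\chi(u)=1$ and $\eta_u(\xi)\le1/4$ otherwise. Since $T^2$ maps both $[0,1/4]$
and $[3/4,1]$ onto $[0,1]$, successively taking preimages gives an encoding of
every function. Conversely, the \emph{rounding} of any $\xi\in[0,1]$ is the
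function with $\chi(u)=1$ if and only if $\eta_u(\xi)\ge1/2$.

If $\Phi$ is true, the existential player follows a winning strategy
for~$\Phi$, encoding its own functions and rounding the numbers of the
opponent. Every true literal then has a true translation. Since $\Psi$ is
monotone in its literals, the positive sentence is true. If $\Phi$ is false,
the universal player proceeds in the same way. Every false literal then has a
false translation, and the positive sentence is false.
\end{proof}

\begin{theorem}\label{thm:hard}
Consider optimistic multilevel problems with zero-sum followers, where the
number of levels is part of the input.
\begin{enumerate}
\item[(a)] Given $\Phi$ as in~\eqref{eq:SO} and $n$ in unary, one can compute in
polynomial time a problem with $\Delta=4$ for which the origin is
$2^{-2^n}$-feasible and the following holds. If $\Phi$ is true, the origin is
the unique solution and the optimal value is~$0$. Otherwise, the origin has
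distance~$1$ to~$\Feas$ and the optimal value is~$1$.
\item[(b)] Deciding whether the optimal value is at most a given rational
number is $\AEXP$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We apply Lemma~\ref{lem:positive}. As shown in Appendix~\ref{sec:normal},
the resulting sentence can be rewritten as a sequence of quantifiers followed
by one atom $\pi\le0$, where $\pi=w_1+w_2+w_3-w_4-w_5-w_6$. We turn existential
quantifiers into moves of the minimizer and universal quantifiers into moves of
the maximizer. All of them are free moves or list moves.

Next, the minimizer chooses $a\in[0,1]$ with $3a\ge\pi$, which is always
possible. Starting from the pair $(a,0)$, there follow $n+1$ rounds in which
the minimizer cuts the current pair into two pieces and the maximizer selects
one of them. The payoff is $g_2$ evaluated at the last pair. By
Lemma~\ref{lem:cut}, the value just before the choice of~$a$ is
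\begin{equation}\label{eq:terminal}
  \frac{\max\{\pi,0\}}{3(D-1)}\quad\text{with}\quad D=2^{2^{n+1}}.
\end{equation}

This game is tame. After a selection in the final rounds, the value is one of
the functions $g_E$ with $E\ge2$. Moreover, \eqref{eq:terminal} is
$2$-Lipschitz in all variables jointly. Optimizing over a free move preserves
this constant. So does optimizing over a list move, since copying coordinates
does not increase $\infty$-norm distances.

Let $v$ be the value of the game. By~\eqref{eq:terminal}, we have
$0\le v\le1/(D-1)\le2^{-2^n}$. An attained minimum of non-negative numbers is
zero if and only if one of them is zero, and a maximum is zero if and only if
all of them are. Thus, $v=0$ holds if and only if $\Phi$ is true.

We linearize the game and place two levels in front of it. The leader chooses
$x\in[0,1]$ and minimizes $x+\lambda$. Level~$2$ chooses $\lambda\in[0,1]$ and
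maximizes the payoff. At all later levels, we multiply the right-hand sides and
the upper bounds by~$\lambda$. This keeps the constraints linear and scales the
game by~$\lambda$. By Lemma~\ref{lem:linearize}, level~$2$ maximizes
$\lambda v$.

For $\lambda=0$, all later variables have to be zero. Hence, the origin lies
in~$P$ and has the residual~$v$. If $v=0$, it is feasible and is the only point
of~$P$ with $x+\lambda=0$. If $v>0$, every feasible point has $\lambda=1$, and
the leader chooses $x=0$.

(b) Hardness follows from (a) and~(F2). For membership, we express
$\varphi_\ell(z_{<\ell})\le d^\top z$ by quantifying over new copies of the
variables of the levels $\ell,\dots,k$, each restricted to its constraints.
Minimizing levels are quantified existentially and maximizing levels
universally. Exchanging the quantifiers expresses the reverse inequality. Thus,
$z\in\Feas$ is the conjunction of $z\in P$ and $2(k-1)$ formulas of polynomial
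size, where binary coefficients are generated by repeated doubling. The claim
follows from~(F1).
\end{proof}

Since $\mathrm{NP}\ne\mathrm{NEXP}$ \citep{SFM}, the two cases in Part~(a)
cannot be distinguished in polynomial time. For the same reason, neither case
admits certificates of polynomial size that can be verified in polynomial time.

\section{Conclusion}\label{sec:conclusion}

The good behavior of linear bilevel problems proved by \citet{BBST} depends on
the number of levels as well as on linearity. For problems with zero-sum
followers, a linear error bound holds at any depth. For fixed $k\ge3$, the bit
size of its constant grows polynomially in the dimension with the exact
exponent $k-1$. If the depth grows, linear problems reach the doubly
exponential threshold of the nonconvex example, and checking a nearly feasible
point becomes provably intractable.

Two questions remain open here. Our lower bounds already hold for zero-sum
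followers, but our upper bounds do not cover followers with unrelated objective
functions. Moreover, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a
factor of $\log N$ for fixed $k$ and~$\Delta$.

\appendix

\section{Proof of the Normal Form for Positive Sentences}\label{sec:normal}

We show that every positive sentence can be rewritten in polynomial time as a
sequence of quantifiers followed by one atom. After renaming bound variables,
we move all quantifiers to the front and keep their nesting order. This is
valid because all ranges are non-empty.

For each subformula $G$ of the quantifier-free part, we append an existential
variable $\tau_G$ that ranges over the list $\{0,1\}$. We then replace the
quantifier-free part by the conjunction of the following clauses:
\begin{itemize}
\item $\tau_G\ge1$ if $G$ is the entire quantifier-free part,
\item $\tau_G\le\tau_{G'}$ and $\tau_G\le\tau_{G''}$ if $G=G'\wedge G''$,
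\item $\tau_G\le\tau_{G'}+\tau_{G''}$ if $G=G'\vee G''$,
\item $(\tau_G\le0)\vee G$ if $G$ is an atom.
\end{itemize}
If the quantifier-free part is true, the truth values of its subformulas
satisfy these clauses. Conversely, by induction, the clauses imply that every
$G$ with $\tau_G=1$ is true.

By repeating an atom where necessary, every clause is a disjunction of two
atoms and is thus described by a tuple of twelve entries. We append a universal
quantifier over the list of these tuples. It is followed by an existential
quantifier for a block $w$ that ranges over the two halves of the selected
tuple. What remains is the single atom $w_1+w_2+w_3\le w_4+w_5+w_6$.

\end{document}
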